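# Polynomial Fitting by the Minimal Representation Method: The Cost of Floating Point Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The minimal representation method of Segen and Sanderson fits a polynomial to noisy measurements by minimizing $[-\log \text{likelihood} + \text{model size}]$, with the coefficients written as floating point numbers of variable precision. This paper determines how fast the fit converges when the true curve is smooth but is not a polynomial. For curves of smoothness $\alpha$ on $[0,1]$, the exact worst case exponent of the squared error is $\alpha/(\alpha+1)$, whereas the optimal exponent is $2\alpha/(2\alpha+1)$. The lower bound rests on a new inequality. On a circle of generic radius, a polynomial whose coefficients have $B$ significant bits in total cannot stay below $e^{-C\sqrt B}$ times its maximum on an arc of fixed angle, whatever its degree and the exponents of its coefficients. Applications to coefficient truncation, choice of basis, and the distribution of zeros are discussed.

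**Table of Contents**

1 Introduction
2 Minimal Representation of a Polynomial
3 Properties of $B(f)$
4 Rate of Convergence
5 Applications

## 1 Introduction

A criterion that charges for the size of a model is not fully specified until one says how the model is written down. This choice is easily regarded as a detail of implementation. The present paper shows that in polynomial fitting the usual way of writing a model changes the rate of convergence, and it finds the resulting exponent.

Segen and Sanderson [13] make the choice explicitly. They write a polynomial as $a_0+a_1x+\dots+a_kx^k$, give each coefficient its own exponent and a mantissa of its own length, and minimize over the degree, the values and the precisions together. For stationary sources they prove that the selected model grows without bound when there is no best model, and they note that their limit results hold for any way of writing the parameters. This suggests a question about their polynomial procedure. If the true curve is not a polynomial, how fast does the selected model grow, and how fast does it approach the curve?

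Polynomial fitting has since become the standard illustration of two-part coding [8]. The usual analysis, due to Barron and Cover [1], bounds the error by the best available compromise between size and accuracy. A curve of smoothness $\alpha$ can be described to accuracy $k^{-\alpha}$ in about $k$ bits. With such a description the squared error after $n$ observations is about $n^{-2\alpha/(2\alpha+1)}$, which is optimal [14]. Rounding the coefficients of an approximating polynomial of degree $k$ gives only a description of about $k^2$ bits, because these coefficients can be exponentially large and must nearly cancel.

Exponentially large coefficients are a known feature of monomial expansions [15]. They do not settle the question, since a large number is cheap in floating point. The minimizer may use any degree, and it may compensate for a short mantissa in one coefficient by adjusting the others. Such compensation is effective in computer arithmetic [5], and in the Bernstein basis even coefficients $\pm1$ suffice for approximation [9]. A lower bound must exclude every arrangement of this kind, and counting arguments give only $k$ bits.

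Known bounds on cancellation are also insufficient. Turán's lemma [12] limits the cancellation among $t$ terms on an arc to a factor $e^{-Ct}$, which again gives only $k$ bits. The bounds of Borwein and Erdélyi [4] restrict the sizes of the coefficients. The Pólya–Carlson theorem [6] concerns integer coefficients, and its extension by Bell, Gunn, Nguyen and Saunders [2] needs a subexponential common denominator outside a sparse set. Floating point coefficients need satisfy none of these conditions. We show that cancellation by a factor $e^{-K}$ nevertheless requires a constant times $K^2$ significant bits.

Section 2 describes the procedure and gives the upper bounds, by standard arguments. Section 3 proves the cancellation inequality. Section 4 derives the rate of convergence, and Section 5 gives some applications.

## 2 Minimal Representation of a Polynomial

The observations $y_1,\dots,y_n$ are independent and Gaussian, with means $g(i/n)$ and unknown variance $\sigma^2>0$. The points $i/n$ are called design points, and
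$$\|h\|_n^2=\frac1n\sum_{i=1}^n h(i/n)^2 .$$
For $\alpha>0$, $C^\alpha$ denotes the Hölder class on $[0,1]$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. The notation $O_P$ means bounded in probability.

**Definition**

A nonzero *dyadic* number has the form $a=m2^e$, with integers $m,e$ and $m$ odd. Put $\operatorname{odd}(a)=|m|$, and let $b(a)$ be the number of binary digits of $|m|$. Zero is dyadic, with $b(0)=0$. For a polynomial $f(x)=\sum a_jx^j$ with dyadic coefficients, the *number of significant bits* is
$$B(f)=\sum_j b(a_j).$$

A model $q=(f,v)$ consists of such a polynomial and a dyadic variance $v>0$. In the code of [13] a natural number $k$ takes $2\lceil\log_3(k+1)\rceil+2$ bits, and an integer takes one more bit for its sign. A dyadic number is a pair of integers, its mantissa and its normalized exponent. With $s$ denoting size in bits and $k$ the degree,
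$$s(f)=s(k)+\sum_{j=0}^k s(a_j),\qquad s(q)=s(f)+s(v).$$
Only three properties of this code will be used:

1. $s(f)\ge \deg f$ and $s(f)\ge B(f)$.
2. $s(a)\le C\,[1+b(a)+\log(1+|e|)]$ for $a=m2^e$.
3. $\sum_q 2^{-p_0s(q)}\le1$ for some $0<p_0<1$.

The first two are immediate. For the third, the sum of $2^{-ps}$ over the natural numbers and the corresponding sum over the integers both converge for $p>\log_43$. At $p=1$ they equal $3/4$ and $5/8$. So both are at most 1 for some $p_0<1$, and summing over the components of $q$ gives property 3.

The estimate $q_n^*=(f_n^*,v_n^*)$ minimizes
$$r(q,y^n)=s(q)-\log P_q(y^n),$$
where $P_q$ is the Gaussian density specified by $q$. A minimum exists almost surely, because $\sum_q2^{-s(q)}P_q$ is integrable and hence finite almost everywhere. Ties are broken by a fixed enumeration.

The first lemma is a form of the resolvability bound [1], [16].

**Lemma 1**

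Let $\log n\le L_n=o(n)$. If there are polynomials $f_n$ with $s(f_n)+n\|f_n-g\|_n^2=O(L_n)$, then
$$s(q_n^*)=O_P(L_n),\qquad \|f_n^*-g\|_n^2=O_P(L_n/n).$$

**Proof**

Let $P$ be the true density and fix $p\in(p_0,1)$. With $v'=p\sigma^2+(1-p)v$, Gaussian integration gives
$$\Psi(q):=-\ln E\,(P_q/P)^p=\frac n2\ln\frac{v'}{\sigma^{2p}v^{1-p}}+\frac{p(1-p)\,n\|f-g\|_n^2}{2v'}.$$
Both terms are nonnegative. By property 3, the sum $Z=\sum_q2^{-p_0s(q)}e^{\Psi(q)}(P_q/P)^p$ has expectation at most 1.

Let $q_n=(f_n,v_n)$, where $|v_n-\sigma^2|\le1/n$ and $s(v_n)=O(\log n)$. Keeping only the term of $q_n^*$ in $Z$ and using $r(q_n^*,y^n)\le r(q_n,y^n)$, we obtain
$$\Psi(q_n^*)+(p-p_0)s(q_n^*)\ln2\le\ln Z+p\,[s(q_n)\ln2+\ln(P/P_{q_n})].$$
The right side has expectation $O(L_n)$, so $\Psi(q_n^*)$ and $s(q_n^*)$ are $O_P(L_n)$. When $v\ge2\sigma^2$, the first term of $\Psi$ is at least a positive constant times $n$. Hence $v_n^*<2\sigma^2$ with probability tending to 1, and the second term of $\Psi$ gives the bound on the error.

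**Lemma 2**

If $g\in C^\alpha$, then for every $k\ge1$ there is a polynomial $f$ with $s(f)=O(k^2)$ and $\max_{[0,1]}|f-g|=O(k^{-\alpha})$.

**Proof**

Jackson's theorem gives a real polynomial of degree at most $k$ with this error. It is bounded on $[0,1]$ uniformly in $k$, so by Bernstein's growth inequality its coefficients are $e^{O(k)}$. Round them to multiples of $2^{-k}$. Each then takes $O(k)$ bits, and the added error is at most $(k+1)2^{-k}$.

## 3 Properties of $B(f)$

To show that Lemma 2 cannot be substantially improved, we bound the cancellation among the terms of $f$. If $f$ is very small on an arc of the circle $|z|=\rho$, then the magnitudes $|a_j|\rho^j$ are nearly those of an entire function of exponential type less than $\pi$ at the integers. The next lemma shows that many of them must then be comparable with the largest. It is a finite form of a principle familiar from gap theorems [11].

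**Lemma 3**

Let $0<\tau<\pi$ and $\beta=(1-\tau/\pi)^2/8$. For every $\eta>0$ there is $A\ge1$ with the following property. If $E\ge1$ and $G$ is an entire function such that

1. $|G(w)|\le e^{\tau|\operatorname{Im}w|}$ for all $w$,
2. $|G(0)|\ge e^{-E}$,

then for some $R\in[E,AE]$ at least $\beta R$ integers $j\in[-R,R]$ satisfy $|G(j)|\ge e^{-\eta R}$.

**Proof**

Call an integer $j$ *clear* if $G$ has no zero in the disc $|w-j|<1/2$. Put $t_j=\ln^+[R/(|j|+1/2)]$. The discs are disjoint, so Jensen's formula gives
$$\sum_{j\text{ not clear}}t_j\le 2\tau R/\pi+E.$$
Over all integers we have $\sum t_j=2R+O(\ln R)$ and $\sum t_j^2\le\int_{-R}^R\ln^2(R/|x|)\,dx=4R$. Take $A_1\ge48/(\beta\eta)$ so large that, for $R\ge A_1E$, the sum of $t_j$ over clear integers is at least $(1-\tau/\pi)R$. By the Cauchy–Schwarz inequality there are then at least $2\beta R$ clear integers with $|j|+1/2<R$.

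Next let $h=-\ln|G|$, which is nonnegative on the real axis. On the circle $|w|=E$ the function $\ln|G|$ has mean at least $-E$ and is at most $\pi E$. The part where $\operatorname{Im}w\ge E/2$ is a third of the circle, so it contains a point $w_0$ with $h(w_0)\le10E$. The function $G(w)e^{i\tau w}$ is bounded in the upper half plane, and Poisson's inequality at $w_0$ gives
$$\int_{-\infty}^\infty\frac{h(x)}{E^2+x^2}\,dx\le56\pi.$$
Consequently the sum of $R^{-2}\int_{-R}^Rh$ over $R=E,2E,4E,\dots$ is bounded by an absolute constant. For a suitable $A=A(\tau,\eta)$, some $R\in[A_1E,AE]$ therefore satisfies
$$\int_{-R}^Rh\le\beta\eta R^2/12.$$

On the disc of a clear integer $j$, the function $2+h$ is positive and harmonic. Harnack's inequality gives $2+h(j)\le3(2+h(x))$ for $|x-j|\le1/4$. Summing over the clear integers with $|j|+1/2<R$,
$$\sum h(j)\le6\int_{-R}^R(2+h)\le24R+\beta\eta R^2/2\le\beta\eta R^2.$$
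At most $\beta R$ of them have $h(j)>\eta R$, which proves the lemma.

The second ingredient is arithmetic. A block of comparable terms with short mantissas will be shown to obey a linear recurrence with boundedly many distinct roots. The product of these roots must be a power of 2 up to sign, and this restricts the radius $\rho$.

The determinant method below is that of Pólya and Carlson. Removing unwanted indices by an integer valued multiplier is an idea of Bell, Nguyen and Zannier [3], and Step 4 follows Proposition 3.3 of [2]. Steps 2 and 5 deal with the floating exponents.

We recall some standard facts. An *exponential polynomial* is a sequence $F(j)=\sum_{i=1}^\nu\pi_i(j)\omega_i^j$, with distinct nonzero roots $\omega_i$ and nonzero polynomials $\pi_i$. Its *order* is $o=\sum(1+\deg\pi_i)$. If $F\ne0$, it cannot vanish at $o$ consecutive integers. Its Hankel determinant $\det[F(j+i+m)]_{0\le i,m<o}$ is nonzero, and is multiplied by $\prod\omega_i^{1+\deg\pi_i}$ when $j$ increases by 1.

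**Lemma 4**

Let $0<\tau<\pi$, $0<\beta'<1$, and let $\xi$ be irrational. There are $\epsilon\in(0,\beta')$ and $D_0$ such that the following assumptions cannot all hold for an integer $D\ge D_0$.

1. $u_j=\kappa\rho^ja_j$ for $0\le j<D$, where $\kappa>0$, the $a_j$ are dyadic, and $\log\rho-\xi$ is an integer.
2. There is a complex measure $\mu$ of total variation at most 1, on an arc $\Gamma$ of the unit circle of length $2\tau$, such that $|u_j-\int z^jd\mu|\le e^{-D}$ for all these $j$.
3. There are disjoint sets of indices $T$ and $X$ with $|T|\ge\beta'D$ and $|X|\le\epsilon D$. On $T$ we have $|u_j|\ge e^{-\epsilon D}$ and $b(a_j)\le\epsilon D$. Outside $T\cup X$ we have $|u_j|\le e^{-D}$.

**Proof**

Suppose they hold. The constants $c,c',C,C_1,C_2,\zeta_0$ below depend only on $\tau$ and $\beta'$. The number $\epsilon$ is chosen after them, and $D$ is then taken large. The parameter $\zeta$ ranges over $[\epsilon,\zeta_0]$, where $\zeta_0$ is small. Write $\bar\zeta=\zeta\ln(1/\zeta)$, and similarly $\bar\epsilon$.

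*Step 1: Removal of $X$.* Let $t=\lceil\epsilon D\rceil$. By Siegel's lemma, a system of at most $t$ homogeneous linear equations in $2t$ unknowns, with integer coefficients bounded by $H$, has a nonzero integer solution bounded by $2tH$. Taking $H=\binom D{2t}$, we get a nonzero polynomial
$$S(j)=\sum_{i<2t}p_i\binom ji,\qquad p_i\in\mathbb Z,\quad|p_i|\le2tH,$$
which vanishes on $X$.

Put $S_\ell(j)=\binom j\ell S(j)$. For $0\le\ell\le\lceil\zeta D\rceil$, this integer valued polynomial has degree at most $4\zeta D$, and $|S_\ell(j)|\le e^{C\bar\zeta D}$ for $0\le j<D$. Its coefficients in the basis $\binom ji$ are its finite differences at 0, so they satisfy a bound of the same form.

Define $c_\ell(j)=S_\ell(j)a_j$ for $j\in T$, and $c_\ell(j)=0$ otherwise. Let $w_\ell(j)=\kappa\rho^jc_\ell(j)$. For every $0\le j<D$,
$$\Big|w_\ell(j)-S_\ell(j)\int z^jd\mu\Big|\le2e^{-D}|S_\ell(j)|.\tag{1}$$

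*Step 2: A lower bound for determinants.* For integers $0\le j_0,\dots,j_{d-1}\le D-d$, let
$$\Delta=\det[c_\ell(i+j_m)]_{0\le i,m<d},\qquad\Delta'=\det[w_\ell(i+j_m)]_{0\le i,m<d}.$$
Then $\Delta'=\kappa^d\rho^{\sum i+\sum j_m}\Delta$. For $j\in T$ write $a_j=m_j2^{e_j}$ with $m_j$ odd. The number $w_\ell(j)$ is an integer multiple of
$$\kappa\rho^j2^{e_j}=|u_j|/|m_j|\ge e^{-2\epsilon D}.$$
Each nonzero term in the expansion of $\Delta'$ is thus an integer multiple of a product of $d$ such numbers. The sum of the indices is the same in every term, so these products differ from one another by powers of 2. Hence $\Delta'$ is an integer multiple of the smallest product, and that integer is $\Delta$ times a power of 2. It follows that
$$|\Delta'|\ge\operatorname{odd}(\Delta)\,e^{-2\epsilon Dd}\qquad\text{if }\Delta\ne0.\tag{2}$$

*Step 3: Linear recurrences.* The arc $\Gamma$ has transfinite diameter $\sin(\tau/2)<1$. So some monic polynomial has modulus less than $1/2$ on a neighborhood of $\Gamma$. Multiplying its powers by bounded powers of $z$ gives monic polynomials $\Phi_i$ of every degree $i$, with $|\Phi_i|\le Ce^{-ci}$ on that neighborhood. The moduli of the coefficients of $\Phi_i$ sum to at most $C^i$.

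Let $W(z)=\sum W_jz^j=z^{j_m}\Phi_i(z)$. Within distance $\zeta$ of $\Gamma$ we have $|W|\le Ce^{\zeta D-ci}$. Also
$$\sum_jW_j\binom jhz^j=z^hW^{(h)}(z)/h!.$$
Cauchy's estimate on discs of radius $\zeta$, for $h\le4\zeta D$, therefore shows that
$$\Big|\sum_jW_jS_\ell(j)z^j\Big|\le e^{C\bar\zeta D-ci}\qquad(z\in\Gamma).$$
Choose $c'>0$ so that $C^ie^{-D}\le e^{-ci}$ for $i\le c'D$. Integrating against $\mu$ and using (1), we get
$$\Big|\sum_jW_jw_\ell(j)\Big|\le e^{C_2\bar\zeta D-ci}\qquad(i\le c'D).$$

Since the $\Phi_i$ are monic, replacing the $(i,m)$ entry of $\Delta'$ by this sum amounts to row operations that preserve the determinant. For $d\le c'D$ we obtain
$$|\Delta'|\le d!\,\exp\big(d\,[C_2\bar\zeta D-c(d-1)/2]\big).$$
If $d=d(\zeta):=\lceil C_1\bar\zeta D\rceil$ with $C_1$ large, the right side is less than $e^{-2\epsilon Dd}$. Now fix $\zeta_0$ so small that
$$d_0:=d(\zeta_0)\le\min(c',\beta'/10)\,D.$$

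By (2), all the determinants $\Delta$ of size $d=d(\zeta)$ vanish. So the rows of the matrix $[c_\ell(i+j)]$, $0\le i<d$, $0\le j\le D-d$, are linearly dependent. Discarding zero coefficients at the two ends of this relation gives a linear recurrence. Thus, for $\ell\le\lceil\zeta D\rceil$, the sequence $c_\ell$ agrees on
$$J=\{j:\ d_0\le j<D-d_0\}$$
with an exponential polynomial of order less than $d(\zeta)$.

*Step 4: The number of roots.* Let $F_0$ be the exponential polynomial obtained for $\ell=0$ and $\zeta=\epsilon$. Denote its order by $o_0<d(\epsilon)$ and its roots by $\omega_1,\dots,\omega_\nu$. For small $\epsilon$ we have $|T|>2d_0+2t$, and $S$ has fewer than $2t$ zeros. Hence $F_0\ne0$ and $1\le\nu\le o_0$.

The sequence $F_\ell(j)=\binom j\ell F_0(j)$ agrees with $c_\ell$ on $J$ and has order $o_\ell=o_0+\nu\ell$. We claim that $o_\ell<d_0$ for all $\ell\le\lceil\zeta_0D\rceil$. If $o_{\ell-1}<d_0$, then $o_\ell<2d_0$. Step 3 with $\zeta=\zeta_0$ provides an exponential polynomial of order less than $d_0$ that also agrees with $c_\ell$ on $J$. The difference of the two has order less than $3d_0\le|J|$, so they coincide. This proves the claim by induction. Taking $\ell=\lceil\zeta_0D\rceil$ gives
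$$1\le\nu\le1/\zeta_0,$$
a bound independent of $\epsilon$.

*Step 5: The product of the roots.* Put $N=\omega_1\cdots\omega_\nu$. Let $H_\ell(j)$ be the Hankel determinant of $F_\ell$ of size $o_\ell$, and let $H'_\ell(j)$ be that of the sequence $\kappa\rho^jF_\ell(j)$. Then
$$H_\ell(j+1)/H_\ell(j)=N_0N^\ell,$$
where $N_0\ne0$ does not depend on $\ell$. The values of $F_0$ and $F_1$ on $J$ are rational, so $N$ is rational.

Let $L=\lfloor D/2\rfloor$. We have
$$\frac{H_t(d_0+L)\,H_0(d_0)}{H_t(d_0)\,H_0(d_0+L)}=N^{tL},\qquad
\frac{H'_t(d_0+L)\,H'_0(d_0)}{H'_t(d_0)\,H'_0(d_0+L)}=(\rho^\nu N)^{tL}.\tag{3}$$
All indices in these determinants lie in $J$, so (2) applies to them. Their sizes are at most $o_0+\nu t\le C\bar\epsilon D$, and the entries of the $H'$ are at most $e^{C\bar\epsilon D}$. Expanding the determinants gives an upper bound for $|H'|$, and together with (2) this yields
$$\ln\operatorname{odd}(H)\le C\bar\epsilon^2D^2,\qquad\big|\ln|H'|\big|\le C\bar\epsilon^2D^2$$
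for each of them.

Since $tL\ge\epsilon D^2/3$, the first equation in (3) shows that the odd parts of the numerator and denominator of $N$, in lowest terms, are at most $\exp(C\epsilon\ln^2(1/\epsilon))$. This is less than 3 for small $\epsilon$, so $N=\pm2^e$ for an integer $e$. The second equation then gives
$$|\nu\log\rho+e|\le C\epsilon\ln^2(1/\epsilon).$$
But the finitely many numbers $\nu\xi$, $1\le\nu\le1/\zeta_0$, are at a positive distance from the integers. For small $\epsilon$ this is a contradiction, and the lemma is proved.

The terms of an arbitrary polynomial need not separate into large and negligible ones, as assumption 3 requires. Lemma 3 leaves enough room to find a block in which they nearly do. Write $M(\rho)=\max_{|z|=\rho}|f(z)|$.

**Theorem 1**

Let $0<\delta<\pi$ and let $\xi$ be irrational. There is $C=C(\delta,\xi)$ such that
$$M(\rho)\le e^{C\sqrt{B(f)}}\max_{|\theta-\theta_0|\le\delta}|f(\rho e^{i\theta})|$$
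for every polynomial $f$ with dyadic coefficients, every $\theta_0$, and every $\rho$ for which $\log\rho-\xi$ is an integer.

**Proof**

Put $\tau=\pi-\delta$ and take $\beta$ from Lemma 3. Take $\epsilon$ and $D_0$ from Lemma 4 with $\beta'=\beta/16$. Put
$$I=\lceil10/(\beta\epsilon)\rceil,\qquad\eta=(\epsilon/2)^I/2,$$
and take $A$ from Lemma 3.

Let $f\ne0$, and let $e^K$ be the ratio of the two maxima. We derive a contradiction from $B(f)\le\gamma K^2$, where $\gamma\le2\eta/(A^2I)$ is sufficiently small. Since $B(f)\ge1$, a small $\gamma$ makes $K$ as large as we need.

Put $u_j=a_j\rho^j/M(\rho)$, with $a_j=0$ outside the range of the coefficients. Split Cauchy's integral for $a_j$ into the given arc and its complement. This gives
$$\Big|u_j-\int z^jd\mu\Big|\le e^{-K}\qquad(j\in\mathbb Z),$$
where $\mu$ has total variation at most 1 and lies on an arc of the unit circle of length $2\tau$. This form is preserved when the indices are shifted.

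There are at most $K^2$ nonzero terms, and $\sum|u_j|\ge1$. After a shift we may therefore assume that $|u_0|\ge K^{-2}$. If $z_0$ is the midpoint of the arc carrying $\mu$, put
$$G(w)=\int_{|\theta|\le\tau}e^{iw\theta}\,d\mu(z_0e^{i\theta}).$$
Then $|G(j)|$ is within $e^{-K}$ of $|u_j|$, and Lemma 3 applies with $E=K/A$. For some $R\in[K/A,K]$, at least $\beta R$ integers in $[-R,R]$ satisfy
$$|u_j|\ge e^{-\eta R}-e^{-K}\ge e^{-2\eta R}.\tag{4}$$

Define $D_1=\lceil2\eta R/\epsilon\rceil$ and $D_{i+1}=\lceil D_i/\epsilon\rceil$. For large $K$ we have $D_0\le D_1\le D_I\le R\le K$. The intervals $(\epsilon D_i,D_i]$, $1\le i\le I$, are disjoint, and $[-R,2R]$ contains at most $4R$ integers. So for some $D=D_i$, at most $4R/I$ of these integers satisfy
$$e^{-D}\le|u_j|<e^{-\epsilon D}.$$
Call them exceptional. Call $j$ exceptional also if $b(a_j)>\epsilon D$. There are at most $\gamma K^2/(2\eta R)\le R/I$ indices of this second kind.

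Cover the integers of $[-R,R]$ by at most $4R/D$ disjoint blocks of $D$ consecutive integers, all within $[-R,2R]$. The blocks with more than $\epsilon D$ exceptional indices have total length at most $5R/(I\epsilon)\le\beta R/2$. Hence one of the other blocks contains at least $\beta D/8$ indices satisfying (4).

In this block let $X$ consist of the exceptional indices, and let $T$ consist of the remaining indices with $|u_j|\ge e^{-\epsilon D}$. Since $2\eta R\le\epsilon D$, we have $|T|\ge(\beta/8-\epsilon)D\ge\beta'D$. After another shift all three assumptions of Lemma 4 hold, which is impossible. Therefore $K\le\sqrt{B(f)/\gamma}$.

The square root cannot be improved. For $f=(1-x)^k$ we have $B(f)\le(k+1)^2$. For fixed $\rho$ and $\theta_0=0$, the ratio of the two maxima is $e^{ck}$ with $c>0$.

## 4 Rate of Convergence

A fitted polynomial is controlled only at the design points. The next lemma converts this control into smallness on an arc, so that Theorem 1 can be used.

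**Lemma 5**

Let $0<\lambda<1$ and $0<\epsilon<1-\lambda$. There is $C$ such that, for all large $n$, the conditions

1. $\deg f\le n^\lambda$ and $B(f)\le n^\lambda$,
2. $|f(i/n)|\le n$ for $i=1,\dots,n$,

imply $\ln M(n^{-\epsilon})\le Cn^{\lambda/2}$.

**Proof**

Let $m\ge1$. An interval in $[0,1]$ of length $h\ge6m/n$ contains $m+1$ equally spaced design points spanning at least $h/2$. Let $\tilde f$ be the polynomial of degree at most $m$ interpolating $f$ at these points. If $z$ is within $2h$ of all of them, Lagrange's formula gives
$$|\tilde f(z)|\le n\sum_{i=0}^m\frac{(4m)^m}{i!\,(m-i)!}\le ne^{4m}.\tag{5}$$
Taking $h=1$ and $m=\lceil n^\lambda\rceil$, so that $\tilde f=f$, we find $\ln M(1)\le5n^\lambda$.

We may assume that $\ln M(n^{-\epsilon})\ge n^{\lambda/2}$. Consider the radii $2^{-\sqrt2-i}$, $i\ge0$, that are at least $n^{-\epsilon}$. There are more than $1+(\epsilon/2)\log n$ of them, and across them the increasing function $\ln M$ varies by a factor of at most $n$. So two consecutive radii $\rho$ and $2\rho$ satisfy
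$$\ln M(2\rho)\le\Lambda K,\qquad\text{where }K=\ln M(\rho),\quad\Lambda=2^{2/\epsilon}.$$

Put $\delta=e^{-16\Lambda}/4$ and $m=\lfloor K/16\rfloor$, and interpolate in $[\rho,\rho+\delta\rho]$. This is possible for large $n$, since $n\delta\rho\ge\delta n^{1-\epsilon}$ and $m\le n^\lambda$. For $z=\rho e^{i\theta}$ with $|\theta|\le\delta$, Hermite's remainder formula on the circle of radius $2\rho$ gives
$$|f(z)-\tilde f(z)|\le2(4\delta)^{m+1}e^{\Lambda K}\le2.$$
By (5), on this arc $|f(z)|\le ne^{K/4}+2\le e^{K/2}$. Theorem 1 with $\xi=-\sqrt2$ yields $K/2\le C\sqrt{B(f)}$. Since $\ln M(n^{-\epsilon})\le K$, the lemma follows.

Thus, near the origin, a polynomial of size $L$ grows no more than one would expect of a bounded polynomial of degree about $\sqrt L$. It therefore cannot follow a curve that oscillates there at many frequencies. Define
$$g_\alpha(x)=\sum_{m\ge1}m^{-2}k_m^{-\alpha}\cos(\pi k_mx),\qquad k_m=2^{m^2}.$$
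The functions $k^{-\alpha}\cos(\pi kx)$, $k\ge1$, are bounded in $C^\alpha$, so $g_\alpha\in C^\alpha$.

**Lemma 6**

Let $0<\lambda<1$ and $\eta>0$. For all large $n$, every polynomial with $\deg f\le n^\lambda$ and $B(f)\le n^\lambda$ satisfies
$$\|f-g_\alpha\|_n^2\ge n^{-\alpha\lambda-\eta}.$$
In particular this holds whenever $s(f)\le n^\lambda$.

**Proof**

Choose $\epsilon>0$ with $2\epsilon<1-\lambda$ and $(4\alpha+1)\epsilon<\eta$. Let $k=k_m$ be the first frequency that is at least $n^{\lambda/2+2\epsilon}$. Then $m=O(\sqrt{\log n})$ and $k=n^{\lambda/2+2\epsilon+o(1)}=o(n)$. Put
$$\rho=n^{-\epsilon}/3,\qquad h=m^{-2}k^{-\alpha}.$$
Since $\rho h^2=n^{-\alpha\lambda-(4\alpha+1)\epsilon+o(1)}$, it suffices to exclude the inequality
$$\|f-g_\alpha\|_n^2\le\rho h^2/1024.$$
Suppose it holds. Then $|f(i/n)|\le2+\sqrt n\le n$, so Lemma 5 applies to $f$.

Let $F$ be $f$ minus the first $m-1$ terms of $g_\alpha$. For large $n$, the terms after the $m$th sum to at most $h/8$ in modulus on the real axis.

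For each integer $1\le i\le k\rho-1$, the interval $|x-i/k|\le1/(3k)$ contains at least $n/(2k)$ design points. If $|f-g_\alpha|>h/8$ at all of them, this interval contributes at least $h^2/(128k)$ to the squared error. The intervals are disjoint, so this happens for at most $k\rho/8$ values of $i$. For every other $i$, the interval contains a point at which
$$(-1)^iF\ge h/2-h/8-h/8=h/4.$$

It follows that $F$ has at least $k\rho/2$ zeros in $[0,\rho]$. Also $|F(x_0)|\ge h/4$ for some $x_0\in[0,\rho]$. Jensen's formula on the disc of radius $2\rho$ about $x_0$ gives
$$\max_{|z|\le3\rho}|F(z)|\ge(h/4)\,2^{k\rho/2}.$$
For $|z|\le3\rho$ the subtracted terms total at most $2e^{3\pi k_{m-1}\rho}=e^{o(k\rho)}$, and $\ln(1/h)=o(k\rho)$. Hence
$$\ln M(n^{-\epsilon})\ge k\rho/4\ge n^{\lambda/2+\epsilon}/12.$$
For large $n$ this contradicts Lemma 5.

We can now answer the question of the introduction.

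**Theorem 2**

Let $\alpha>0$, and let $q_n^*=(f_n^*,v_n^*)$ be the minimal representation estimate.

(i) For every $g\in C^\alpha$,
$$\|f_n^*-g\|_n^2=O_P\big(n^{-\alpha/(\alpha+1)}\big),\qquad s(q_n^*)=O_P\big(n^{1/(\alpha+1)}\big).$$

(ii) For $g=g_\alpha$ and every $\eta>0$, with probability tending to 1,
$$\|f_n^*-g\|_n^2\ge n^{-\alpha/(\alpha+1)-\eta},\qquad s(q_n^*)\ge n^{1/(\alpha+1)-\eta}.$$

**Proof**

(i) Use Lemma 2 with $k=\lceil n^{1/(2\alpha+2)}\rceil$, and Lemma 1 with $L_n=n^{1/(\alpha+1)}$.

(ii) If $\lambda>1/(\alpha+1)$, part (i) shows that $s(f_n^*)\le n^\lambda$ with probability tending to 1. Lemma 6, with $\lambda$ close to $1/(\alpha+1)$, gives the first inequality.

If $0<\lambda<1/(\alpha+1)$, then by Lemma 6 the event $s(q_n^*)\le n^\lambda$ forces the squared error to exceed $n^{-\alpha/(\alpha+1)}$ by a fixed positive power of $n$. By (i), the probability of this event tends to 0. This gives the second inequality.

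The exponent $\alpha/(\alpha+1)$ is the optimal one for functions of two variables [14]. In this sense, writing the polynomial with floating point coefficients costs as much as one additional dimension.

The theorem determines the exponents, but it leaves a factor $n^{o(1)}$ between the upper and lower bounds. The proof of Lemma 5 uses design points near the origin, and no lower bound is claimed for intervals away from it. Whether Theorem 1 holds for rational $\log\rho$ is also left open.

## 5 Applications

**1. Truncation of coefficients**

For practical use, [13] suggests estimating the coefficients accurately and then truncating them. One might hope for a much shorter description from a more careful search, for example by lattice reduction [5]. Lemma 6 is deterministic, so it applies to every search. On $g_\alpha$, no search improves the exponent in the relation between size and error that plain rounding achieves in Lemma 2. This remains true if the floating point exponents are supplied free of charge.

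**2. Choice of basis**

Keep the criterion and the code for numbers, but let the parameters be the coefficients of the Chebyshev polynomials $T_j(2x-1)$. Property 3 and Lemma 1 are unaffected. A bounded polynomial has bounded Chebyshev coefficients, so rounding them to accuracy $n^{-2}$ takes $O(k\log n)$ bits in all. With $k$ of order $(n/\log n)^{1/(2\alpha+1)}$, Lemma 1 gives the familiar bound
$$\|f_n^*-g\|_n^2=O_P\big((\log n/n)^{2\alpha/(2\alpha+1)}\big).$$
Theorem 2 therefore separates the two bases by a power of $n$.

*Example*

For the twice differentiable curve $g_2$, the monomial form selects a model of $n^{1/3+o(1)}$ bits with squared error $n^{-2/3+o(1)}$. The Chebyshev form selects a model of at most $n^{1/5+o(1)}$ bits with squared error at most $n^{-4/5+o(1)}$. These statements hold in probability.

**3. Distribution of zeros**

The theorem of Erdős and Turán [7] gives angular equidistribution of the zeros of polynomials of degree $N$ when $\ln\big(\sum|a_j|/\sqrt{|a_0a_N|}\big)=o(N)$. Theorem 1 gives a counterpart with no condition on the sizes of the coefficients.

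**Lemma 7**

Let $f_N$ have degree $N$ and dyadic coefficients, with $B(f_N)=o(N^2)$. Let $\mu_N$ give mass $1/N$ to each zero, counted with multiplicity. Then every vague limit point of $\mu_N$ in the complex plane is invariant under rotations.

**Proof**

The subharmonic functions $V_N=N^{-1}\ln(|f_N|/\max_{|z|=1}|f_N|)$ are at most $\ln^+|z|$ and have maximum 0 on the unit circle. Take a subsequence along which $\mu_N$ converges. By the compactness theorem for subharmonic functions [10, Theorem 4.1.9], a further subsequence of $V_N$ converges locally in $L^1$ to a subharmonic $V$, and $\limsup\max_\Gamma V_N\le\max_\Gamma V$ for every compact $\Gamma$. The limit of $\mu_N$ is the Riesz measure of $V$.

Let $\log\rho$ be irrational, and let $\Gamma$ be a closed arc of $|z|=\rho$ of positive length. Theorem 1 gives
$$\max_{|z|\le\rho}V_N\le\max_\Gamma V_N+o(1).$$
Hence $\phi(\rho):=\sup_{|z|<\rho}V\le\max_\Gamma V$. Shrinking $\Gamma$ to a point and using upper semicontinuity, we get
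$$\phi(\rho)\le V(z)\le\phi(\rho+0)\qquad\text{for }|z|=\rho.$$
The monotone function $\phi$ has at most countably many jumps. So $V$ is radial almost everywhere, and its Riesz measure is invariant under rotations.

The polynomials $(1-x)^N$ show that $o(N^2)$ cannot be replaced by $O(N^2)$.
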